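\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Quality versus Budget in Social Networks\\ with Competing Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study firms that choose seeds for competing products in a weighted threshold network. Diffusion is synchronous, and all ties, including contested seeds, go to the best product. Suppose that at every node the rivals' thresholds are at least $q\ge1$ times that of the best product, and that the rivals together have $\beta\ge1$ times its seed budget. If $q\ge2\lceil\beta\rceil$, then on every network and in every mixed Nash equilibrium the rivals win, in expectation, at most $2\beta$ times as many nodes as the best product. This factor is tight. For every smaller $q$ there are networks with an equilibrium in which a single rival wins almost all nodes. So the worst-case budget multiplier is either exactly $2$ or infinite.

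We determine two further critical values of $q$. From $\lceil3\beta\rceil$ on, equilibrium adoption is at least a $1/\lceil3\beta\rceil$ fraction of what a monopolist with the rivals' budget and $q$-fold thresholds can reach. From $2\lceil\beta\rceil-1$ on, the rivals cannot force almost all nodes to adopt their products. Both values are sharp. For pure strategies the three critical values are $\lceil\beta\rceil$, $\lceil2\beta\rceil$ and $\lceil\beta\rceil-1$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Can a social network let a worse product push a better one out of the market? Threshold models \cite{Gra78}, in which a node adopts a product once enough of its neighbours have done so, are a natural setting for this question.

Apt and Markakis \cite{AM11} introduced a model with fixed thresholds and several products. They characterized when a product can, or must, spread to the whole network from a given initial state. They closed by asking for the Nash equilibria that arise when producers choose the initial adopters, and for a threshold version of the seeding game of Alon, Feldman, Procaccia and Tennenholtz \cite{AFPT10}. Tzoumas, Amanatidis and Markakis \cite{TAM12} studied such a game, with ties broken by a ranking of the products. They analysed the existence and efficiency of pure equilibria and showed that these need not exist. Product-dependent thresholds appear in the consumer games of Simon and Apt \cite{SA15}.

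The closest work to ours is that of Goyal and Kearns \cite{GK12}. They defined the \emph{budget multiplier}: the largest equilibrium ratio of the payoffs of two firms, divided by the ratio of their budgets. For stochastic dynamics with concave adoption probabilities and proportional choice between the products, they bounded the budget multiplier of pure equilibria by $2$ and the price of anarchy by $4$. They also showed that small departures from their assumptions can make these quantities unbounded. Extensions appear in \cite{HK13,DHK14}. Such guarantees rest on diminishing returns, as does the greedy approach to influence maximization \cite{KKT03}. Fixed thresholds do not have this property, and under competition even random thresholds can lose it \cite{BFO10}.

Fazeli, Ajorlou and Jadbabaie \cite{FAJ15} analysed the trade-off between quality and seeding for linear dynamics. We know of no corresponding result for threshold dynamics on arbitrary networks.

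\subsection{Contributions}

We show that a gap in quality can take the place of diminishing returns, and we determine exactly how large it has to be. Firm $0$ sells the best product and wins all ties. Its rivals have thresholds that are at least $q$ times higher, and together a budget that is $\beta\ge1$ times larger. Each property in the table holds on all networks precisely when $q$ is at least the listed value. The bounds in it may depend on $\beta$, but not on the network.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
 & \ mixed\ \ & \ pure\ \ & \ Theorem\\ \hline
the budget multiplier is bounded & $2\lceil\beta\rceil$ & $\lceil\beta\rceil$ & \ref{thm:main}\\
equilibrium adoption is $\Omega(\OPT)$ & $\lceil3\beta\rceil$ & $\lceil2\beta\rceil$ & \ref{thm:adoption}\\
the rivals cannot force a near-monopoly\ \ & \ $2\lceil\beta\rceil-1$\ \ & \ $\lceil\beta\rceil-1$\ \ & \ref{thm:force}
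\end{tabular}
\end{center}

\noindent
Here $\OPT$ is the best spread of a monopolist with the rivals' budget and $q$-fold thresholds. It is not the social optimum: the second row is a resource augmentation bound in the spirit of \cite{RT02}.

The first row is our main result. Whenever the worst-case budget multiplier is finite, it is exactly $2$ for mixed equilibria and exactly $1$ for pure ones. With equal budgets, for instance, a product that is twice as easy to adopt gets at least a third of the expected number of adopters in every equilibrium. A product that is $1.99$ times as easy to adopt may get almost none.

The positive results allow arbitrary weights, arbitrary graphs and any number of rivals. The negative results need only one rival and acyclic networks, but these networks are very large. They come from a characterization of the situations in which a worse product can be made to win (Section~\ref{sec:real}).

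Finally, Section~\ref{sec:small} treats networks in which each single edge has little weight. If $\beta<\lfloor q/2\rfloor<q/2$, the factor $2\beta$ then improves to almost $2$, up to an additive term of the order of the budgets.

\section{Preliminaries}

Let $G=(V,E)$ be a directed graph with $n$ nodes and positive edge weights $w_{ji}$. For $A\subseteq V$, let $w(A,i)$ be the total weight of the edges from $A$ to $i$. There are firms $0,1,\dots,m$, each with its own product. We call firms $1,\dots,m$ the \emph{rivals}. Node $i$ has a threshold $\theta_t(i)>0$ for product $t$, and we write $\theta$ for $\theta_0$.

Throughout, $q\ge1$ is a real number, $1\le b\le B$ are integers, and
\[
\beta=B/b,\qquad c=\lceil\beta\rceil,\qquad k=\lfloor q\rfloor .
\]

\begin{definition}
A \emph{$(q,b,B)$-game} is played on a network with $n\ge B$ in which $\theta_t(i)\ge q\,\theta(i)$ for all $t\ge1$ and all $i$. Firm $0$ has budget $b$, and the budgets of the rivals sum to $B$.
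\begin{itemize}
\item The firms simultaneously choose sets of \emph{seeds}, of size at most their budgets.
\item In round $0$ each seed adopts the product of least index among the firms that chose it.
\item In each later round, each node $i$ without a product adopts the least $t$, if there is one, with $w(A_t,i)\ge\theta_t(i)$. Here $A_t$ is the set of nodes that adopted $t$ in earlier rounds.
\end{itemize}
Adoption is final. A firm \emph{wins} the nodes that adopt its product, and its payoff is their number.
\end{definition}

The rounds correspond to the fast reductions of \cite{AM11}, except that a node without incoming edges adopts a product only if it is seeded. We write $u_0$ for the expected payoff of firm $0$ and $u_R$ for the sum of the rivals' expected payoffs. Nash equilibria are mixed unless we call them pure.

A \emph{duel} is a $(q,b,B)$-game with one rival, an acyclic graph, and thresholds $\theta_0\equiv1$ and $\theta_1\equiv q$. All our examples are duels. To meet the normalization of \cite{AM11}, number the nodes $1,\dots,n$ in topological order and multiply the thresholds and incoming weights of node $i$ by $\eta^i$, for a small $\eta>0$. This does not change the game.

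\begin{example}
Let $b=1$ and $B=3$. Consider the duel in which three nodes each send an edge of weight $q/2$ to all remaining nodes, and let the rival seed these three. If $q<2$, the rival wins $n-1$ nodes whichever node firm $0$ seeds. If $q\ge2$, firm $0$ wins $n-2$ nodes by seeding one of the three. Theorem~\ref{thm:force} shows that, for these budgets and pure strategies, no network pushes this transition beyond $q=2$.
\end{example}

Suppose that a single product with thresholds $q\theta$ is seeded at $T\subseteq V$ and meets no competition. Let $\tau_T(i)$ be the round in which $i$ adopts it, or $\infty$ if $i$ never does. Put
\[
R(T)=\{i:\tau_T(i)<\infty\},\qquad \OPT=\max_{|T|=B}|R(T)| .
\]
For $X\subseteq T$ define $W_T(X)\subseteq R(T)$ by induction on $\tau_T$. A node of $T$ belongs to $W_T(X)$ iff it belongs to $X$. A node $i\in R(T)\setminus T$ belongs to $W_T(X)$ iff
\[
w\bigl(\{j\in W_T(X):\tau_T(j)<\tau_T(i)\},\,i\bigr)\ge\theta(i).
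\]
Note that $R(T)$ is monotone in $T$ and $W_T(X)$ is monotone in $X$.

\begin{lemma}\label{lem:safe}
Let $T\subseteq V$.
\begin{enumerate}
\item If the rivals' seeds lie in $T$, then no node $i$ adopts a rival product before round $\tau_T(i)$. If moreover firm $0$ plays $X\subseteq T$, then it wins all of $W_T(X)$.
\item If $T=X_1\cup\dots\cup X_K$ and $K\le q$, then $R(T)=W_T(X_1)\cup\dots\cup W_T(X_K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim follows by induction on the rounds. A node $i$ that adopts a rival product in round $\rho\ge1$ receives weight at least $q\theta(i)$ from nodes $j$ with $\tau_T(j)<\rho$, so $\tau_T(i)\le\rho$.

Next we show by induction that each $i\in W_T(X)$ adopts product $0$ by round $\tau_T(i)$. This is clear for $i\in X$. Any other such $i$ has no rival product before that round. By the induction hypothesis its threshold for product $0$ is met in that round, and ties go to product $0$.

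(ii) We use induction on $\tau_T$. A node $i\in R(T)\setminus T$ receives weight at least $q\theta(i)\ge K\theta(i)$ from earlier nodes, each of which lies in some $W_T(X_a)$. One of these $K$ sets contributes at least $\theta(i)$. \qed
\end{proof}

\section{Realizable outcomes}\label{sec:real}

Fix a finite set $U$ of \emph{base nodes}. A \emph{circuit} is an acyclic network, with thresholds as in a duel, that contains $U$ and has no edge entering $U$. Its other nodes are \emph{gates}. Whenever we combine circuits, we use copies that share only $U$.

\begin{definition}
A \emph{scenario} is a pair $(X,S)$ of subsets of $U$, in which firm $0$ seeds $X$ and the rival seeds $S$. A set $\I$ of scenarios \emph{covers} a node if the node lies in $X$ for some $(X,S)\in\I$. We call $\I$ \emph{closed} if it is non-empty and covers all of $S$ for every $(X,S)\in\I$.
\end{definition}

Small closed sets are the only obstacle to making the worse product win.

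\begin{theorem}\label{thm:char}
Let $\I$ be a set of scenarios. Some circuit has a gate that the rival wins in every scenario of $\I$ iff $\I$ has no closed subset of size at most $k+1$.
\end{theorem}

We need two lemmas. The first holds in every $(q,b,B)$-game, for seed sets of any size.

\begin{lemma}\label{lem:worlds}
Take $K\le k+1$ profiles of seed sets. Suppose that each node seeded by a rival in one of them is seeded by firm $0$ in one of them. Then each node won by a rival in one of them is won by firm $0$ in another.
\end{lemma}
\begin{proof}
For a node $i$ won by a rival in some profile, let $\rho(i)$ be the earliest round in which this happens in any profile. We show by induction on $\rho(i)$ that in some profile $i$ adopts product $0$ by round $\rho(i)$. For $\rho(i)=0$ this is the assumption.

Otherwise let $\rho(i)$ be attained in profile $a$. There $i$ receives weight at least $q\theta(i)$ from nodes that adopted a rival product earlier. Each of them adopts product $0$ before round $\rho(i)$ in some profile, necessarily different from $a$. There are $K-1\le q$ other profiles. So in one of them the threshold of $i$ for product $0$ is met in round $\rho(i)$. In that profile $i$ has no rival product before round $\rho(i)$, and hence it has product $0$ after that round. \qed
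\end{proof}

\begin{lemma}\label{lem:priority}
If $\I$ has no closed subset, then some gate is won by the rival in every scenario of $\I$.
\end{lemma}
\begin{proof}
We use induction on $|\I|$. For $\I=\emptyset$ any gate will do. Otherwise there are $s=(X,S)\in\I$ and a node $v\in S$ that $\I$ does not cover. Take a gate $g$ for $\I\setminus\{s\}$, and add a gate with edges of weight $q$ from $v$ and from $g$. In scenario $s$ the rival wins the new gate in round $1$. In the other scenarios the rival wins $g$ and firm $0$ does not win $v$, so the rival again wins the new gate. \qed
\end{proof}

The induction that follows is adapted from the interpolation argument of Baker and Pixley for near-unanimity operations \cite{BP75}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:char}.}
$(\Rightarrow)$ Apply Lemma~\ref{lem:worlds} to a closed subset of size at most $k+1$.

$(\Leftarrow)$ We use induction on $|\I|$. Lemma~\ref{lem:priority} handles $|\I|\le k+1$. Otherwise choose distinct $s_1,\dots,s_{k+2}\in\I$ and gates $g_a$ for the sets $\I\setminus\{s_a\}$. Add a gate with an edge of weight $q/(k+1)<1$ from each $g_a$. In every scenario of $\I$ the rival wins at least $k+1$ of the $g_a$. So at the new gate its threshold is eventually met, while that of product $0$ never is. \qed

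\medskip
To construct equilibria we need a variant, in which the rival has to win only when it is left alone.

\begin{lemma}\label{lem:block}
Let $\I$ be a set of scenarios and let $\emptyset\ne S^*\subseteq U$. Suppose that no $\mathcal J\subseteq\I$ with $|\mathcal J|\le k$ both covers $S^*$ and has a closed subset. Then some gate is won by the rival in $(\emptyset,S^*)$ and is won by firm $0$ in no scenario of $\I$.
\end{lemma}
\begin{proof}
We use induction on $|\I|$. Let $|\I|\le k$. If some $v\in S^*$ is not covered, take a gate with a single edge, of weight $q$, from $v$. Otherwise $\I$ has no closed subset. Neither has $\I\cup\{(\emptyset,S^*)\}$, because the added scenario covers nothing and $S^*\ne\emptyset$. So Lemma~\ref{lem:priority} gives the gate.

If $|\I|>k$, choose distinct $s_1,\dots,s_{k+1}\in\I$ and gates $g_a$ for the sets $\I\setminus\{s_a\}$. Add a gate with an edge of weight $q/(k+1)<1$ from each $g_a$. In $(\emptyset,S^*)$ the rival wins all the $g_a$, and hence the new gate. In a scenario of $\I$, firm $0$ wins at most one $g_a$, which is not enough. \qed
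\end{proof}

In our examples $U$ contains disjoint sets $S_1,\dots,S_N$ of size $B$, called \emph{blocks}, and the rival seeds a uniformly random block. For mixed strategies we take $N$ large and use the first family below. For pure strategies we take $N=1$ and use the second.
\begin{align*}
\I_{\rm mix}&=\{(X,S_j): 1\le j\le N,\ X\subseteq U\setminus S_j,\ |X|\le b\},\\
\I_{\rm pure}&=\{(X,S_1): X\subseteq U,\ |X|\le b\}.
\end{align*}
A set $X\subseteq U$ of size at most $b$ meets at most $b$ blocks. So $(X,S_j)\notin\I_{\rm mix}$ with probability at most $b/N$.

\begin{lemma}\label{lem:count}
A closed subset of $\I_{\rm mix}$ covers at least two blocks and has at least $2c$ elements. A closed subset of $\I_{\rm pure}$ covers $S_1$ and has at least $c$ elements.
\end{lemma}
\begin{proof}
Covering a block takes at least $c$ scenarios, which proves the second claim. A scenario of $\I_{\rm mix}$ covers no node of its own block. So a closed subset uses, and covers, at least two blocks. If it uses exactly two, then each is covered by at least $c$ scenarios that use the other. If it uses three or more, its size is at least $\lceil3\beta\rceil\ge\max(3,3c-2)\ge2c$. \qed
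\end{proof}

\section{Market shares in equilibrium}

We now state the main result.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item If $q\ge2c$, then $u_R\le2\beta\,u_0$ in every Nash equilibrium of every $(q,b,B)$-game.
\item For every $q$ and every $\delta>0$, some duel has a Nash equilibrium with $u_R\ge(2\beta-\delta)u_0>-\infty$ and $u_0>0$.
\item If $q<2c$, then for every $\delta>0$ some duel has a Nash equilibrium with $u_R\ge(1-\delta)n$.
\end{enumerate}
The same statements hold for pure Nash equilibria, with $c$ in place of $2c$ and $\beta$ in place of $2\beta$.
\end{theorem}

For part (i) we need a fact about cyclic orders. It is the counting step in Frankl's version of the Erd\H{o}s--Ko--Rado theorem for several sets \cite{Fra76}, and we include a proof. A cyclically ordered set of $B$ nodes has $B$ \emph{arcs} of length $b$, one for each starting point.

\begin{lemma}\label{lem:arcs}
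If fewer than $b$ arcs are marked, then the set is a union of at most $c$ unmarked arcs.
\end{lemma}
\begin{proof}
Number the nodes $0,\dots,B-1$ along the cycle and let $A_x$ be the arc starting at $x$. We may assume that $A_0$ is unmarked. Put $A_x=A_0$ for $B\le x<cb$. For $0\le y<b$ consider the list $A_y,A_{y+b},\dots,A_{y+(c-1)b}$.

If its last index is below $B$, the list consists of consecutive arcs of total length $cb\ge B$. Otherwise its first $c-1$ arcs cover $y,\dots,B-1$, and its last arc $A_0$ covers $0,\dots,y-1$. So each of the $b$ lists covers the set. A marked arc occurs in only one list, and hence some list has none. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(i).}
Fix an equilibrium. Let $S$ be the random union of the rivals' seed sets, enlarged by a fixed rule to exactly $B$ nodes. By Lemma~\ref{lem:safe}(i), $u_R\le\E|R(S)|$.

Fix a cyclic order on every set of $B$ nodes. Consider the following deviation of firm $0$: draw an independent copy $S'$ of $S$, and seed a uniformly random arc of $S'$. Put $T=S\cup S'$, and let $f(S,S')$ be the average of $|W_T(X)|$ over the arcs $X$ of $S'$. By Lemma~\ref{lem:safe}(i) the deviation earns at least $\E f(S,S')$, so $u_0\ge\E f(S,S')$.

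Now fix $S$, $S'$ and $i\in R(T)$. Mark the arcs $X$ of $S$ and of $S'$ for which $i\in W_T(X)$. Suppose that both sets have fewer than $b$ marked arcs. By Lemma~\ref{lem:arcs}, $T$ is then a union of at most $2c\le q$ unmarked arcs, which contradicts Lemma~\ref{lem:safe}(ii). So at least $b$ arcs are marked. Summing over $i$ gives
\[
f(S,S')+f(S',S)\ge\frac bB\,|R(T)|\ge\frac1\beta\,|R(S)| .
\]
The two terms on the left have the same expectation. Hence $2u_0\ge u_R/\beta$.

In a pure equilibrium $T=S=S'$. If $c\le q$, the same two lemmas show that each $i\in R(S)$ has at least $b$ marked arcs in $S$. So $u_0\ge f(S,S)\ge u_R/\beta$. \qed

\begin{remark}
The proof uses only deviations of firm $0$ that are independent of the realized seeds. So the bound $2\beta$ also holds for coarse correlated equilibria.

For one rival, a similar bound holds if contested seeds are allocated by independent fair coins: $q\ge2c$ implies $u_R\le2c\,u_0$. Let $S,S'$ be independent copies of the rival's seed set, and split each into $c$ parts of size at most $b$. Toss a coin for each node of $S\cap S'$. Remove the node from its part of $S$ on heads and from its part of $S'$ on tails. The resulting $2c$ sets still cover $T$. Each is distributed as the set of seeds that firm $0$ obtains by playing that part against the other copy. Now apply Lemma~\ref{lem:safe} and sum over the parts.
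\end{remark}

The next lemma turns circuits into exact equilibria. It allows the firms to seed any nodes, including gates.

\begin{lemma}\label{lem:eq}
Take a circuit with $r\ge1$ designated output gates. Let its base contain the blocks and a set $O$ of $b$ nodes disjoint from them. Suppose that for every $X\subseteq U$ with $|X|\le b$, and for uniformly random $j$, firm $0$ wins in expectation at most $\alpha r$ outputs in $(X,S_j)$. Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] the rival wins all outputs in $(O,S_j)$, for every $j$;
\item[(b)] the rival wins no output in $(O,S)$, for any $S\subseteq U$.
\end{itemize}
Then for every $\varepsilon>0$ there is a duel containing $U$ in which $O$ and a uniformly random block form a Nash equilibrium. Moreover, $C\ge n/(1+\alpha+\varepsilon)$ of its nodes are \emph{customers}, divided equally among the outputs. If all seeds lie in $U$, each customer is won by the firm that wins its output, and by no firm if there is none.
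\end{lemma}
\begin{proof}
Take $M$ copies of the circuit. In each copy attach $Q$ customers to each output, by edges of weight $q$, and regard them as part of that copy. Then $C=MrQ$. Let $\Gamma$ be the total number of base nodes and gates, and let $\gamma_j\le\Gamma$ be the number of these that the rival wins in $(O,S_j)$. Put
\[
D=\Gamma+B+BrQ,\qquad L=\lceil\alpha C\rceil+brQ+\Gamma+ND .
\]
For each $j$ add $D-\gamma_j$ \emph{bonus nodes}, each with an edge of weight $q/B$ from every node of $S_j$. Add also $L$ \emph{side nodes}, each with an edge of weight $1/b$ from every node of $O$.

\emph{The rival.} Against $O$, every block earns exactly $C+D$ in case (a) and exactly $D$ in case (b). Any other strategy contains no block. So it wins bonus and side nodes only by seeding them, and it earns at most $\Gamma+B$ outside the customers. In case (a) it wins at most $C$ customers. In case (b) it wins customers only in copies that contain one of its seeds, hence at most $BrQ$. So every block is a best response.

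\emph{Firm $0$.} Against a random block, $O$ earns at least $L+b$. Any other strategy $X$ misses a node of $O$, and so it wins at most $b$ side nodes. It wins at most $\Gamma+ND$ base nodes, gates and bonus nodes. The copies that meet $X$ contain at most $brQ$ customers. The other copies behave as in the scenario $(X\cap U,S_j)$ and yield at most $\alpha C$ customers in expectation. The total is at most $L+b$, so $O$ is a best response.

Finally, $n\le C+\Gamma+ND+L$, and $\Gamma$ does not depend on $Q$. Therefore
\[
\limsup_{Q\to\infty}\ n/C\le1+\alpha+(b+2NB)/M .
\]
Choose first $M$ and then $Q$ large enough. \qed
\end{proof}

In case (a) the equilibrium satisfies
\begin{equation}\label{eq:a}
u_R\ge C\ge\frac n{1+\alpha+\varepsilon},\qquad 0<u_0\le n-C\le(\alpha+\varepsilon)\,u_R .
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii) and (iii).}
In both parts $O$ consists of $b$ additional base nodes that have no edges in the circuit.

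(ii) Write $S_j=\{v_{j,1},\dots,v_{j,B}\}$, with $j$ taken modulo $N$. For each $x\in\{1,\dots,B\}$ and each shift $l\in\{1,\dots,N\}$, create gates $z_1,\dots,z_N$. Gate $z_d$ receives an edge of weight $q$ from $v_{l+d,x}$ and, if $d<N$, one from $z_{d+1}$. The outputs are the $BN$ gates $z_1$. Each adopts the product of the first seeded node in its list $v_{l+1,x},\dots,v_{l+N,x}$. So condition (a) holds.

Firm $0$ wins this output in $(X,S_j)$ only if some $v_{j',x}\in X$ comes no later than $v_{j,x}$ in the list. For a fixed seed and uniformly random $x$, $l$ and $j$, this has probability at most $(N+1)/(2NB)$. So we can take $\alpha=(N+1)/(2N\beta)$. Now (\ref{eq:a}) gives the claim for large $N$, and its pure version for $N=1$.

(iii) Here $k<2c$. By Lemma~\ref{lem:count}, $\I_{\rm mix}$ has no closed subset of size at most $k$. For each $j$, apply Lemma~\ref{lem:block} with $S^*=S_j$ to get a gate $g_j$. The only output is a new gate with an edge of weight $q$ from every $g_j$. The rival wins it in every $(O,S_j)$, and firm $0$ wins it in no scenario of $\I_{\rm mix}$. So (\ref{eq:a}) holds with $\alpha=b/N$, and we take $N$ large. For the pure version we have $k<c$, and we use $\I_{\rm pure}$ and $\alpha=0$. \qed

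\section{Product adoption in equilibrium}

Competing cascades can also block each other, so that hardly any node adopts a product. The critical quality gap for this is different.

\begin{theorem}\label{thm:adoption}
Let $K=\lceil3\beta\rceil$.
\begin{enumerate}
\item If $q\ge K$, then $u_0\ge\OPT/K$ in every Nash equilibrium of every $(q,b,B)$-game.
\item If $q<K$, then for every $\delta>0$ some duel with $\OPT\ge(1-\delta)n$ has a Nash equilibrium with $u_0+u_R\le\delta n$.
\end{enumerate}
The same statements hold for pure Nash equilibria with $K=\lceil2\beta\rceil$.
\end{theorem}
\begin{proof}
(i) Let $S^*$ attain $\OPT$, and let $S,S'$ be as in the proof of Theorem~\ref{thm:main}(i). Put $T=S\cup S^*\cup S'$. Using a fixed order on $V$, list first $S$, then $S^*$, then $S'$. Cut this list of length $3B$ at fixed positions into $K$ consecutive pieces $X_1,\dots,X_K$, each of length at most $b$.

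Since $b\le B$, each piece avoids the first $B$ positions or the last $B$ positions. In the first case $X_a$ depends only on $S'$. It is then a deviation that firm $0$ can play against $S$, and Lemma~\ref{lem:safe}(i) gives $u_0\ge\E|W_T(X_a)|$. In the second case we get the same inequality by exchanging $S$ and $S'$. By Lemma~\ref{lem:safe}(ii),
\[
Ku_0\ge\E|R(T)|\ge|R(S^*)|=\OPT .
\]
For a pure equilibrium, list only $S$ and $S^*$.

(ii) Here $kb<3B$. Let $U$ consist of the blocks and a further set $S^*$ of size $B$. Take at most $k$ scenarios of $\I_{\rm mix}$. If they include a closed set, they cover two blocks by Lemma~\ref{lem:count}, and so they cannot also cover $S^*$. Hence Lemma~\ref{lem:block} applies and gives a gate $g$.

Choose $O\subseteq S^*$ of size $b$ and a node $o\in O$. The only output is a new gate with an edge of weight $q-\frac12$ from $g$ and an edge of weight $\frac12$ from $o$. Firm $0$ cannot win it without $g$, so we can take $\alpha=b/N$ in Lemma~\ref{lem:eq}. The rival cannot win it without $o$, so condition (b) holds.

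In $(\emptyset,S^*)$ the rival wins both $g$ and $o$. Thus $\OPT\ge C\ge n/(1+\alpha+\varepsilon)$. In the equilibrium, on the other hand,
\[
u_0+u_R\le\alpha C+(n-C)\le(2\alpha+\varepsilon)n .
\]
Take $N$ large and $\varepsilon$ small. For the pure version we have $kb<2B$, and we use $\I_{\rm pure}$ and $\alpha=0$. \qed
\end{proof}

\section{Unavoidable monopolies}

Theorem~\ref{thm:main}(iii) exhibits one equilibrium in which the worse product takes the market. We now ask when it can force this outcome. The rivals \emph{secure} $x$ nodes if they have a randomized joint strategy with $u_R\ge x$ against every strategy of firm $0$. In a duel this implies $u_R\ge x$ in all Nash equilibria.

\begin{theorem}\label{thm:force}
Let $K=2c$.
\begin{enumerate}
\item If $q\ge K-1$, then in no $(q,b,B)$-game can the rivals secure more than $\frac K{K+1}\,n$ nodes.
\item If $q<K-1$, then for every $\delta>0$ there is a duel in which the rival secures $(1-\delta)n$ nodes.
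\end{enumerate}
The same statements hold with $K=c$ if the rivals are restricted to pure strategies.
\end{theorem}
\begin{proof}
(i) Draw two independent samples from the rivals' joint strategy, and split the seeds of each sample into $c$ parts of size at most $b$. Let firm $0$ play each part against the other sample. This gives $K\le k+1$ profiles to which Lemma~\ref{lem:worlds} applies. So the sum of the payoffs of firm $0$ over these profiles is at least the rivals' total payoff in any one of them.

Now let firm $0$ draw its own sample and seed a uniformly random part of it. The resulting play is distributed as a uniformly random one of the $K$ profiles. Hence $Ku_0\ge u_R$, and the claim follows from $u_0+u_R\le n$. Against a pure strategy, play each of its $c$ parts against the strategy itself.

(ii) Here $k+1<2c$. By Lemma~\ref{lem:count} and Theorem~\ref{thm:char}, some gate is won by the rival in every scenario of $\I_{\rm mix}$. Take $M$ copies of its circuit, and in each attach $Q$ customers to this gate by edges of weight $q$. A strategy of firm $0$ meets at most $b$ blocks and at most $b$ copies. So a random block wins at least $(1-b/N)(M-b)Q$ customers in expectation. Since $n/(MQ)\to1$ as $Q\to\infty$, it suffices to take $N$, $M$ and then $Q$ large. For the pure version we have $k+1<c$, and we use $\I_{\rm pure}$, without the factor $1-b/N$. \qed
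\end{proof}

\section{Networks with small weights}\label{sec:small}

The example for Theorem~\ref{thm:main}(ii) lets a single neighbour decide what a node adopts. When no edge carries much weight, the rivals' larger budget helps them much less below the critical ratio. Above it, they can still take almost everything.

\begin{theorem}\label{thm:small}
Let $h=\lfloor q/2\rfloor$ and let $\ell$ be a positive integer.
\begin{enumerate}
\item Suppose that $\beta<h<q/2$ and that $w_{ji}\le(q-2h)\theta(i)/\ell$ for all edges. Put $\varepsilon=\exp(-\ell(h-\beta)/h^2)$. Then every Nash equilibrium satisfies
\[
u_0\ge\bigl(\tfrac12-\varepsilon\bigr)u_R-B .
\]
\item Suppose that $b\ge\ell$ and $B\ge hb+\ell$. Then for every $\delta>0$ some duel with all weights at most $q/\ell$ has a Nash equilibrium with $u_R\ge(1-\delta)n$.
\end{enumerate}
\end{theorem}

We replace Lemma~\ref{lem:arcs} by the following lemma, whose proof uses Marton's coupling method \cite{Mar86}.

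\begin{lemma}\label{lem:entropy}
Let $\mu$ be the law of a random subset of a finite set $S$ that contains each element independently with probability $p>1/h$. If $\mu(\mathcal F)\ge\varepsilon>0$, then some $h$ members of $\mathcal F$, not necessarily distinct, leave at most
\[
\frac{h\ln(1/\varepsilon)}{2\,(1-1/(hp))}
\]
elements of $S$ uncovered.
\end{lemma}
\begin{proof}
The case $p=1$ is trivial. Otherwise we build sets $X_1,\dots,X_h$, each with law $\mu(\cdot\mid\mathcal F)$, one element at a time. When we reach $v$, let $p_a$ be the conditional probability of $v\in X_a$ given the earlier part of $X_a$. Lay intervals of lengths $p_1,\dots,p_h$ end to end around a circle of length $1$. Draw a fresh uniform point, and put $v$ in $X_a$ iff the point lies in interval $a$. Then $v$ is uncovered with conditional probability $y=\max(0,1-\sum_ap_a)$.

Let $\KL(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. This function is convex and non-negative, and $\KL(x)\ge(p-x)^2/(2p)$ for $x\le p$. So if $y>0$, then
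\[
\sum_a\KL(p_a)\ge h\,\KL\Bigl(\frac{1-y}h\Bigr)\ge\frac{(hp-1+y)^2}{2hp}\ge2\Bigl(1-\frac1{hp}\Bigr)y .
\]
The inequality between the outer terms also holds for $y=0$. By the chain rule for relative entropy, for each $a$ the sum of $\E\,\KL(p_a)$ over all $v$ equals $\ln(1/\mu(\mathcal F))$. So the expected number of uncovered elements obeys the stated bound. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:small}.}
(i) We may assume $\varepsilon<\frac12$. Take $S$, $S'$ and $T=S\cup S'$ as in the proof of Theorem~\ref{thm:main}(i).

Suppose that $X_1,\dots,X_{2h}\subseteq T$ leave at most $\ell$ nodes of $T$ uncovered. These nodes send weight at most $(q-2h)\theta(i)$ to any node $i$. So each $i\in R(T)\setminus T$ receives weight at least $2h\theta(i)$ from the other earlier nodes. The induction of Lemma~\ref{lem:safe}(ii) then shows that the sets $W_T(X_a)$ cover $R(T)\setminus T$.

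Fix $i\in R(T)\setminus T$. Consider the family of sets $X\subseteq S$ with $i\notin W_T(X)$, and the corresponding family for $S'$. Let $p=1/\beta$, so that the bound in Lemma~\ref{lem:entropy} equals $\ell/2$. If both families had measure at least $\varepsilon$, the lemma would give $2h$ sets contradicting the previous paragraph. So one of them has measure less than $\varepsilon$.

That family is closed under subsets, so its density among the sets of a given size does not increase with the size. A binomial variable with integer mean $b$ is at most $b$ with probability at least $\frac12$ \cite{KB80}. Hence the family contains less than a $2\varepsilon$ fraction of the sets of size $b$.

Let firm $0$ deviate to a uniformly random subset $X\subseteq S'$ of size $b$, and let $f(S,S')$ be the average of $|W_T(X)|$. Summing over $i$ gives
\[
f(S,S')+f(S',S)\ge(1-2\varepsilon)\bigl(|R(S)|-2B\bigr).
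\]
Taking expectations proves the claim.

(ii) We first show that every non-empty $\mathcal J\subseteq\I_{\rm mix}$ with $|\mathcal J|\le k$ uses a block with at least $\ell$ uncovered nodes. Note that $k\le2h+1$. If $\mathcal J$ uses one block, it covers none of it. If it uses two, one of them is used at most $h$ times, so at most $hb$ nodes of the other are covered. If it uses three or more, then $h\ge1$ and at most $(2h+1)b\le3hb$ nodes are covered in total. In each case some used block has at least $B-hb\ge\ell$ uncovered nodes. The same holds after adding a scenario $(\emptyset,S_j)$, which covers nothing.

So in the base case of Lemma~\ref{lem:block}, with $S^*=S_j$, we can always use the construction of Lemma~\ref{lem:priority}. In it we replace the node $v$ by $\ell$ uncovered nodes of the block, each with an edge of weight $q/\ell$. With this change, build the circuit of Theorem~\ref{thm:main}(iii).

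Now replace each gate by $\ell$ twins with identical incoming edges, and split each outgoing edge equally among the twins. Do the same for the edges to the customers in Lemma~\ref{lem:eq}. In a copy without seeds the twins behave like the original gate, so the proof of that lemma is unchanged. The remaining weights are $q/B$ and $1/b$, both at most $q/\ell$. The claim follows from (\ref{eq:a}) with $\alpha=b/N$. \qed

\section{Conclusions and future work}

For synchronous threshold diffusion with ties in favour of the best product, we have found the exact quality gap that protects this product against rivals with an equal or larger budget on every network. We did the same for the level of adoption relative to $\OPT$, and for forced monopolies. In each case the critical gap is an integer, and it is larger when the rivals can randomize.

Several questions remain. Our circuits are built by recursion over sets of scenarios, and we do not know how small they can be. They also use weights, so the critical values may be lower on unweighted undirected graphs. Our positive results do not cover random tie-breaking during the diffusion. Finally, one could let the firms pay for quality before they choose their seeds, as in \cite{FAJ15}, and ask how the jumps found here shape that investment.

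\end{document}
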